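# How much randomness does the local random energy model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random number partitioning, neighbouring energy levels and their configurations look independent. This has been attributed to the noise in the less significant bits of the weights. We test this explanation by letting an adversary choose weights $b\in[0,1]^N$ and adding independent uniform noise of size $\delta$. For every $b$, the gap ratios at typical levels are Poissonian once $\delta$ is much larger than the mean level spacing $2^{-N}\|b\|_2$. No constant multiple of this spacing suffices in general. Typical adjacent configurations have Gaussian overlaps for every $b$ if and only if $\delta=e^{-o(\sqrt N)}$. For the lowest levels the corresponding thresholds are $4/N$ and $N^{-3/4}$. The first result extends to arbitrary functions of $N$ Ising spins in a weak uniformly distributed random field.

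## 1. Introduction

The random energy model (REM) assigns independent energies to the configurations of a system [1]. The number partitioning problem (NPP) builds exponentially many energies from only $N$ weights, yet locally it resembles a REM. Mertens used this as an ansatz for the lowest levels [2], and Borgs, Chayes and Pittel proved its predictions [3]. Bauke, Franz and Mertens [4] conjectured that the levels near every fixed energy are Poissonian and that their configurations are uncorrelated. They also proposed a mechanism: the spins can control about $N$ leading bits of the energy, and beyond these the noise in the weights "shines through".

Borgs, Chayes, Mertens and Nair proved the conjecture for i.i.d. weights with finite variance and a fixed density in $L^{1+\epsilon}$ [5], and they found the energy scale at which it breaks down [6]. Similar statements have been conjectured [7] and proved [8] for other disordered systems, and proved for randomly thinned spectra [9, 10]. In these results on the NPP the noise is as large as the weights. The mechanism of [4] suggests that far less should do, and that the leading bits need not be random at all.

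We determine how far this is true. We add independent uniform noise of size $\delta\le1$ to arbitrary weights $b\in[0,1]^N$, and we describe the levels by ratios of gaps. The local REM then splits into four statements, which hold for every $b$ under four different conditions.

| | typical levels | lowest levels |
|---|---|---|
| Poissonian gap ratios | $\delta\gg 2^{-N}\lVert b\rVert_2$ | $\liminf N\delta>4$ |
| Gaussian overlaps | $\log(1/\delta)\ll\sqrt N$ | $\delta\gg N^{-3/4}$ |

Each condition comes with an example showing that it is sharp. The mechanism of [4] therefore accounts for the energies of typical levels right down to the level spacing. The other three statements need much more randomness.

The setting is that of smoothed analysis [11], where random trailing bits were considered in [12]. Freezing all but a few coefficients is a standard way to bound gaps from below in that field [13, 14]. Sorting the terms of a factorial moment by rank goes back to [3, 8]. Our main step is to compare the levels in a microscopic window with those in a wider window of the same sample. This needs no knowledge of the density of states. An inequality of Kane and Tao [15] controls the degenerate terms uniformly in $N$.

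Section 2 defines the model, and section 3 gives a general criterion for REM behaviour. We apply it to typical energies in section 4, to their configurations in section 5 and to the lowest levels in section 6.

## 2. Number partitioning with prescribed leading bits

For each $N$ fix $b\in[0,1]^N$ and $\delta\in(0,1]$. The weights are

$$a_i=b_i+\delta\xi_i, \tag{1}$$

with $\xi_i$ independent and uniform on $[0,1]$. If $\delta=2^{-k}$ and the $b_i$ are multiples of $\delta$, then the first $k$ binary places are prescribed and the others are coin tosses. The ensemble of [4] is $b=0$, $\delta=1$. For $\sigma\in\{\pm1\}^N$ let

$$S(\sigma)=\sum_i a_i\sigma_i,\qquad E(\sigma)=|S(\sigma)|/\sqrt N .$$

Almost surely there are $2^{N-1}$ different energies $0<E_1<E_2<\cdots$. We denote their configurations by $\pm\sigma^{(1)},\pm\sigma^{(2)},\dots$ and put $E_0=0$.

The density of states may now be very irregular. We remove it by taking ratios, in the spirit of [16]:

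$$\rho_{r,\ell}=\frac{(E_{r+1}-E_r,\ \dots,\ E_{r+\ell}-E_r)}{E_{r+\ell}-E_r}. \tag{2}$$

The REM predicts that this vector is distributed like

$$\rho_\ell=\frac{(w_1,\ w_1+w_2,\ \dots,\ w_1+\dots+w_\ell)}{w_1+\dots+w_\ell}, \tag{3}$$

with independent standard exponentials $w_i$. For the scaled overlap

$$Q_r=|\sigma^{(r)}\cdot\sigma^{(r+1)}|/\sqrt N$$

it predicts the half-normal law, which is the limit of the coin tossing distribution used in [4].

We use the following terms, always for $N\to\infty$.

- *Typical levels are Poissonian* if, for every $\ell$, the empirical distribution of $\rho_{r,\ell}$ over $r$ converges weakly, in probability, to the law of $\rho_\ell$.
- *Typical configurations are uncorrelated* if the empirical distribution of $Q_r$ converges in the same sense to the half-normal law.
- *The lowest levels are Poissonian* if $\rho_{0,\ell}\to\rho_\ell$ in distribution for every $\ell$.
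- *The lowest configurations are uncorrelated* if $Q_1$ converges in distribution to the half-normal law.

"With high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $N$. All arguments also apply along subsequences of $N$.

## 3. A criterion for REM behaviour

Let $V$ be a subset of $\{0,1\}^N\setminus\{0\}$ or of $\{1\}\times\{\pm1\}^{N-1}$. In both cases no two vectors of $V$ are parallel. Consider the levels

$$X_v=h_v+v\cdot\xi,\qquad v\in V,$$

with arbitrary real $h_v$. The pair $(V,h)$ may be random, provided it is independent of $\xi$. Fix a constant $\beta\ge1$ and put

$$Z=1+\sum_{v}e^{-\beta|X_v|},\qquad G(v)=e^{-\beta|X_v|}/Z. \tag{4}$$

Thus $Z$ is a soft count of the levels that the noise can move to the origin. We expect the spacing there to be of order $1/Z$. As a function on $\mathbb R^N$, $Z$ satisfies

$$|\log Z(\xi)-\log Z(\xi')|\le\beta\|\xi-\xi'\|_1 . \tag{5}$$

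For $0<s\le1$ let

$$V_s=\{v:|X_v|\le s\},\qquad \lambda_s=\frac{|V_s|}{2sZ},$$

and let $\nu_s$ be the uniform distribution on $V_s$. We make three assumptions.

**(H1)** $Z\to\infty$ in probability.

**(H2)** For each $R$, the number of unit vectors $v\in V$ with $|X_v|\le R$, divided by $Z$, tends to zero in probability.

**(H3)** $\lim_{\epsilon\to0}\sup_{s}\limsup_N\mathbb P(\lambda_s<\epsilon)=0$.

**Proposition 1.** *Assume (H1)–(H3). Let $Y_1\le\dots\le Y_\ell$ be either the $\ell$ smallest positive $X_v$ or the $\ell$ smallest $|X_v|$, and let $u^1,\dots,u^\ell$ be their labels. These exist with high probability, and $ZY_\ell$ is tight. For every continuous $f$ on $[0,1]^\ell$ and all functions $\psi=\psi_N$ with $|\psi|\le1$,*

$$\lim_{s\to0}\limsup_{N\to\infty}\Big|\mathbb E\Big[f\Big(\frac{Y_1}{Y_\ell},\dots,\frac{Y_\ell}{Y_\ell}\Big)\psi(u^1,\dots,u^\ell)\Big]-\mathbb Ef(\rho_\ell)\;\mathbb E\,\nu_s^{\otimes\ell}(\psi)\Big|=0. \tag{6}$$

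Undefined quantities are set to zero. Note that $Z$ may diverge arbitrarily slowly.

The proof needs four lemmas. We regard a tuple $\mathbf v=(v^1,\dots,v^k)$ as a $k\times N$ matrix. We call it *regular* if it has rank $k$ after the deletion of any one column. A *circuit* is a minimal linearly dependent tuple of distinct vectors, so it has length at least three. We write $\langle g\rangle=\sum_{\mathbf v}g(\mathbf v)\prod_jG(v^j)$.

**Lemma 1.**

*(a) A subspace of dimension $j$ contains at most $2^j$ vectors of $V$.*

*(b) $\langle 1\{\mathbf v\text{ is a circuit}\}\rangle\le C_kZ^{-6/5}$.*

*(c) $\langle 1\{\mathbf v\text{ is irregular and contains no unit vector}\}\rangle\le C_kZ^{-1/2}$.*

*Proof.* (a) The subspace projects injectively onto some $j$ coordinates.

(b) By Cramer's rule a circuit satisfies $\sum c_jv^j=0$ with integers $0<|c_j|\le k!$. Let $\hat G$ be the Fourier transform of $G$ on the $N$-torus. For fixed coefficients the weight of this relation is

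$$\int\prod_j\hat G(c_j\theta)\,d\theta\le\|\hat G\|_2\|\hat G\|_4^2,$$

by Hölder's inequality and $|\hat G|\le1$. The atoms of $G$ are at most $1/Z$, so $\|\hat G\|_2^2\le1/Z$.

Kane and Tao [15, Theorem 7] proved that $x+y=z+w$ has at most $|A|^{\log_26}$ solutions in any set $A\subset\{0,1\}^N$. The same then holds in $\{\pm1\}^N$. With $n=\lfloor Z\rfloor$, the measure $G$ is a convex combination of functions $1_A/n$ with $|A|\le n$. Hence $\|\hat G\|_4^4\le n^{\log_26-4}$. Finally, $\frac12+\frac12(4-\log_26)>\frac65$.

(c) For an irregular tuple, some combination $\sum c_jv^j$ lies in the union $\mathcal A$ of the coordinate axes, where the $c_j$ are integers, not all zero, with $|c_j|\le k!$. As there is no unit vector, two coefficients are non-zero, say $c_1$ and $c_2$. Fix the coefficients and $y=\sum_{j\ge3}c_jv^j$. Write $u\sim u'$ if $c_1u+c_2u'+y\in\mathcal A$.

We claim that for $u'\ne u''$ at most two vectors $u$ satisfy both $u\sim u'$ and $u\sim u''$. Put $z=c_1u+c_2u'+y$ and $d=c_2(u''-u')$, so that $z,z+d\in\mathcal A$. Then $d$ has at most two non-zero entries. If its support is $\{i,j\}$, then $z=-d_ie_i$ or $z=-d_je_j$. If its support is $\{i\}$, then $z$ lies on the $i$-th axis, which determines all entries of $u$ but one. This proves the claim.

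By Cauchy–Schwarz, the squared weight of $\{u\sim u'\}$ is at most the weight of $\{u\sim u',\,u\sim u''\}$. The latter is at most $1/Z+2/Z$. ∎

A *scale* $t$ is either a constant $t\ge1$ or the random variable $Z$. We fix $L\ge1$.

**Lemma 2.** *Let $g(\xi,\mathbf v)\ge0$ vanish on linearly dependent tuples. Suppose that $g(\xi,\mathbf v)\le g^*(\xi',\mathbf v)$ whenever $\xi,\xi'\in[0,1]^N$ differ in at most $k$ coordinates. Then for all scales $t_1,\dots,t_k$,*

$$\mathbb E\sum_{\mathbf v}g\prod_j\frac{t_j}{Z}1\{|t_jX_{v^j}|\le L\}\le C_{k,L,\beta}\,\mathbb E\langle g^*\rangle .$$

*Proof.* Fix $(V,h)$ and an independent tuple. Choose a set $I$ of $k$ columns with non-zero determinant, and freeze the $\xi_i$ outside $I$. As $\xi_I$ ranges over $[0,1]^I$, each level moves by at most $k$. By (5), $Z$ and the $t_j$ change by a factor of at most $e^{\beta k}$.

The determinant is an integer, so the set of $\xi_I$ on which all indicators equal one has volume at most $\prod_j(2L/\min t_j)$. If this set is not empty, then $|X_{v^j}|\le L+k$ for all $\xi_I$, and so $1/\min Z\le CG(v^j)$ for all $\xi_I$. Moreover $\sup g\le\inf g^*$. The integral over $\xi_I$ is therefore at most $C\int g^*\prod_jG(v^j)\,d\xi_I$. Average over the frozen variables and sum over $\mathbf v$. ∎

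The next lemma is the comparison between windows. It says that the correlation functions of regular tuples hardly depend on the scale at which they are observed.

**Lemma 3.** *Let $F:\mathbb R^N\to[0,1]$, which may depend on $(V,h)$, be Lipschitz in the $\ell^1$ norm with a fixed constant. For fixed intervals $J_j\subset[-L,L]$ and scales $t_j$ let*

$$\mu(\mathbf v)=\mathbb E\Big[1\{\mathbf v\in V^k\}\,F(\xi)\prod_j\frac{t_j}{Z|J_j|}1\{t_jX_{v^j}\in J_j\}\Big].$$

*There are numbers $m(\mathbf v)$, independent of the intervals and scales, such that*

$$\limsup_{N\to\infty}\sum_{\mathbf v\text{ regular}}|\mu(\mathbf v)-m(\mathbf v)|\le\varepsilon(T)$$

*whenever all constant scales are at least $T$. Here $\varepsilon(T)\to0$ as $T\to\infty$. The function $\varepsilon$ depends only on $k,L,\beta$, the intervals and the Lipschitz constant.*

*Proof.* Choose $k$ independent columns of a regular $\mathbf v$. For each of them add a further column that can replace it. This gives a set $I$ of at most $2k$ columns whose matrix $A$ is regular. Freeze $(V,h)$ and the $\xi_i$ outside $I$.

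The vector $x=(X_{v^j})_j$ now equals $A\xi_I+y$ with $y$ fixed. We use $x$ and the orthogonal projection $u$ of $\xi_I$ onto $\ker A$ as coordinates, so that $d\xi_I=c_A\,dx\,du$. Let $D(x)$ be the set of $u$ for which $\xi_I\in[0,1]^I$. It is contained in the projection $U$ of the cube.

By regularity no coordinate vanishes identically on $\ker A$. Hence, for each $x$, the boundary of the cube corresponds to a null set of $u$. By dominated convergence, $x\mapsto1_{D(x)}$ is continuous in $L^1(du)$. This map has compact support, $y$ only translates it, and there are finitely many possible matrices $A$. Consequently

$$|D(x)\,\triangle\,D(0)|\le\omega(|x|), \tag{7}$$

where $\omega$ is increasing, depends only on $k$, and tends to zero at $0$.

Given the frozen variables, the contribution to $\mu(\mathbf v)$ is

$$\mu'=c_A\iint1_{D(x)}(u)\,FZ^{-k}\prod_j\frac{t_j}{|J_j|}1\{t_jx_j\in J_j\}\,dx\,du ,$$

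with $F,Z,t_j$ evaluated at $(x,u)$. Evaluate them at $(0,u)$ instead, and replace $D(x)$ by $D(0)$. The $x$-integral can then be carried out, and it leaves

$$m'=c_A\int_{D(0)}(FZ^{-k})(0,u)\,du .$$

Let $m(\mathbf v)$ be the expectation of $m'\,1\{\mathbf v\in V^k\}$.

Both $\mu'$ and $m'$ vanish unless $\|x\|_\infty\le L$ somewhere in the cube, so we assume this. Let $Z^*$ and $t_j^*$ be the minima over the cube. As in Lemma 2,

$$(Z^*)^{-k}\le C\gamma,\qquad\text{where }\gamma=\int_{[0,1]^I}\prod_jG(v^j)\,d\xi_I .$$

By (5), both integrands are supported in the region $u\in U$, $|x_j|\le C/t_j^*$. Both are bounded there by $C(Z^*)^{-k}\prod t_j^*$. Hence $\mu',m'\le C\gamma$.

Suppose that $Z^*\ge T$. Then $|x|\le C/T$ in this region. Passing from $(x,u)$ to $(0,u)$ changes $F$, $\log Z$ and $\log t_j$ by $O(1/T)$. It changes the indicators of the $J_j$ on a fraction $O(1/T)$ of the region. Together with (7) this gives, in all cases,

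$$|\mu'-m'|\le C\gamma\,\big(\omega(C/T)+1/T+1\{Z^*<T\}\big).$$

Now average and sum over $\mathbf v$. The $\gamma$ contribute at most one in total. The last term contributes at most $C\,\mathbb P(Z<e^{2\beta k}T)$, which tends to zero by (H1). ∎

**Lemma 4.**

*(a) For fixed constant scales, the sum of $\mu(\mathbf v)$ over irregular tuples tends to zero.*

*(b) If all scales equal $Z$, the sum over irregular tuples of distinct vectors tends to zero.*

*Proof.* Lemma 1(c), (H1) and (H2) show that for every $R$,

$$\mathbb E\big\langle1\{\mathbf v\text{ irregular},\ \max_j|X_{v^j}|\le R\}\big\rangle\to0. \tag{8}$$

This proves (a).

For (b), let $n$ be the number of vectors in the window $|ZX_v|\le L$, and let $n_j$ be the number of independent $j$-tuples in it. Lemma 1(a) gives $n^k\le\sum_{j\le k}2^{jk}n_j$, and Lemma 2 bounds $\mathbb En_j$. So all moments of $n$ are bounded. By Cauchy–Schwarz it suffices to show that, with high probability, the window contains no irregular $k$-tuple of distinct vectors.

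For independent tuples this follows from Lemma 2 and (8) with $R=L+k$. A dependent tuple contains a circuit of some length $j\le k$. Apply Lemma 2 to $(j-1)$-tuples, with

$$g=\sum_{v\text{ completing a circuit}}e^{-\beta|X_v|},\qquad g^*=e^{\beta j}g .$$

By Lemma 1(b), $\langle g^*\rangle\le CZ\cdot Z^{-6/5}$. The expected number of circuits in the window is thus at most $C\,\mathbb EZ^{-1/5}$, which tends to zero. ∎

*Proof of Proposition 1.* We first construct a cutoff for the intensity. By Lemmas 2 and 4(a),

$$\limsup_N\mathbb E\lambda_s^k\le C_k\quad\text{for all }s. \tag{9}$$

Lemmas 3 and 4(a), with $k=2$ and $F=1$, show that $\mathbb E\lambda_s\lambda_{s'}$ is close to a number that does not depend on $s,s'$. Expanding the square gives

$$\limsup_N\mathbb E(\lambda_s-\lambda_{s'})^2\le4\varepsilon\big(1/(2s_0)\big)\quad\text{for }s,s'\le2s_0\le1. \tag{10}$$

By Jensen's inequality the same bound holds with $\lambda_{s'}$ replaced by $\bar\lambda=s_0^{-1}\int_{s_0}^{2s_0}\lambda_{s'}\,ds'$. We have $\bar\lambda=Z^{-1}\sum_v\kappa(X_v)$ for a Lipschitz function $\kappa$ supported in $[-1,1]$. By (5), $\bar\lambda$ is therefore Lipschitz in $\xi$, with a constant depending only on $s_0$ and $\beta$.

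Put $F=\min\{1,(\Lambda+1-\bar\lambda)_+\}$. Then $\limsup\mathbb E(1-F)\le C_1/\Lambda$. Given $K$, (9), (10) and Cauchy–Schwarz allow us to choose $s_0$ so small that

$$\limsup_N\mathbb E\,F\lambda_s^K\le(\Lambda+2)^K+1\quad\text{for all }s\le s_0 . \tag{11}$$

Next divide $[-L,L]$ into an even number of cells of length $\tau$. Let $\Pi$ consist of the pairs (cell of $ZX_v$, $v$) with $|ZX_v|\le L$. Given the sample, take a Poisson process on $\mathbb R$ of intensity $\lambda_s$ with independent marks from $\nu_s$. Let $\Pi_s$ be the same discretisation of this process.

Weight the $k$-th factorial moment measures of $\Pi$ and $\Pi_s$ by $F$. For $\Pi$ we get $\tau^k\mu(\mathbf v)$ on tuples of distinct vectors, with scales $Z$ and the cells as intervals. For $\Pi_s$ we get $\tau^k\mu(\mathbf v)$ on all tuples, with scales $1/s$ and intervals $[-1,1]$. By Lemmas 3 and 4, the $\ell^1$ distance of these measures tends to zero as $N\to\infty$ and then $s\to0$.

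Let $\Psi$ be a function of a finite point configuration with $|\Psi|\le1$. For a configuration $\mathcal P$ of $n$ points, inclusion–exclusion gives

$$\Big|\Psi(\mathcal P)-\sum_{\mathcal P''\subset\mathcal P'\subset\mathcal P,\ |\mathcal P'|<K}(-1)^{|\mathcal P'|-|\mathcal P''|}\Psi(\mathcal P'')\Big|\le2^K\binom nK .$$

This follows by applying Bonferroni's inequality for each $\mathcal P''$. The $F$-weighted expectations of the truncated sum agree in the limit for $\Pi$ and $\Pi_s$. So do those of the right hand side, which for $\Pi_s$ equals $\mathbb E F(4L\lambda_s)^K/K!$. Choose $\Lambda$ large, then $K$ large, then $s_0$ as in (11). We obtain

$$\lim_{s\to0}\limsup_N d_{\rm TV}(\Pi,\Pi_s)=0. \tag{12}$$

For the undiscretised Poisson process the two terms in (6) are equal. By (H3) and (9), $\lambda_s$ stays in a compact subset of $(0,\infty)$ with probability close to one, uniformly in $s$. Take $L$ large and then $\tau$ small. With probability close to one, the first $\ell+1$ points of $\Pi_s$ exist, and their cells are at distance at least $\sqrt\tau$ from each other and from the origin. In the second case of the proposition we take absolute values here.

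By (12) the same holds for $\Pi$. On this event, discretisation preserves the first $\ell$ labels and changes the ratios by $O(\sqrt\tau)$. This proves (6) and the tightness. ∎

## 4. Energies of typical levels

The values of $\sigma\cdot b$ have standard deviation $\|b\|_2$. We therefore call $\Delta=2^{-N}\|b\|_2$ the mean level spacing.

**Theorem 1.** *If $\Delta/\delta\to0$, then typical levels are Poissonian. For $b_i=2^{-i}$ this condition is also necessary.*

In particular, $\delta\gg\sqrt N\,2^{-N}$ suffices for every $b$. The positive part does not use the linearity of the unperturbed energy, so we prove it in general.

**Theorem 2.** *Let $\Omega\subset\{\pm1\}^N$ have $M$ elements. Let $H_0:\Omega\to\mathbb R$ be any function, with standard deviation $W$ under the uniform distribution. Sort the values of*

$$H(\sigma)=H_0(\sigma)+\delta\sum_i\xi_i\sigma_i$$

*and form the ratios (2). If $M/(N+W/\delta)\to\infty$, their empirical distribution converges weakly, in probability, to the law of $\rho_\ell$. The same holds for the upper half of the levels.*

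For example, a nearest neighbour Ising ferromagnet on a lattice has $W=O(\sqrt N)$. Its spectrum becomes Poissonian in a random field of strength $N2^{-N}$.

*Proof of Theorem 2.* Put $x_\sigma=H(\sigma)/(2\delta)$ and choose $\sigma^0\in\Omega$ uniformly. Label each other configuration by the indicator vector $v$ of the spins in which it differs from $\sigma^0$. Replace $\xi_i$ by $1-\xi_i$ wherever $\sigma_i^0=1$. Then $X_v=x_\sigma-x_{\sigma^0}$ has the form required in section 3. With $\beta=1$ we have $Z=Z(x_{\sigma^0})$, where

$$Z(x)=\sum_\sigma e^{-|x_\sigma-x|},\qquad\int Z(x)\,dx=2M .$$

The following three estimates hold for every fixed sample.

*(H1).* Let $\Gamma=N+W/\delta$ and $p\ge1$. By Chebyshev's inequality, all but a fraction $p^{-2}$ of the levels are covered by $3p\Gamma$ unit intervals. A unit interval containing a level with $Z\le T$ contains at most $eT$ levels. Hence

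$$\mathbb P\big(Z\le M/(p^3\Gamma)\big)\le10p^{-2}. \tag{13}$$

*(H2).* Let $\Omega_j$ be the set of $\sigma$ with $x_\sigma\in[jR,(j+2)R)$. Two levels within distance $R$ lie in a common $\Omega_j$, and $\sum_j|\Omega_j|=2M$. By the edge-isoperimetric inequality for the cube [17], $\Omega_j$ contains at most $|\Omega_j|\log_2|\Omega_j|$ ordered pairs at Hamming distance one. On $\Omega_j$ we have $Z\ge e^{-2R}|\Omega_j|$. So the number of unit vectors in (H2), divided by $\sqrt Z$, has bounded expectation. Now use (H1).

*(H3).* Divide the line into cells of length $s$. Suppose that a cell contains a level for which $|V_s|+1\le\epsilon sZ$. Then it contains at most $e\epsilon\int_{\rm cell}Z(x)\,dx$ levels. Summing over cells gives $\mathbb P(|V_s|+1\le\epsilon sZ)\le2e\epsilon$. Together with (H1) this implies (H3).

Proposition 1 with $\psi=1$ now shows that $\rho_{r,\ell}\to\rho_\ell$ in distribution, for every $\ell$, when the rank $r$ is uniformly random.

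It remains to pass to a single sample. The block average $K^{-1}\sum_{j<K}f(\rho_{r+j,\ell})$ is a bounded, almost everywhere continuous function of $\rho_{r,K+\ell}$. It therefore converges in distribution to the same average for independent exponential gaps. That average has mean $\mathbb Ef(\rho_\ell)$ and variance $O(\ell/K)$. The average of $f(\rho_{r,\ell})$ over all ranks, or over the upper half, differs from the corresponding average of block averages by $O(K/M)$. Its $L^1$ distance from $\mathbb Ef(\rho_\ell)$ is thus $O(\sqrt{\ell/K})+o(1)$. Let $K\to\infty$. ∎

*Proof of Theorem 1.* For sufficiency take $\Omega=\{\pm1\}^N$ and $H_0=\sigma\cdot b$. The numbers $\sqrt NE_r$ are the upper half of the spectrum of $H=S$.

For necessity let $b_i=2^{-i}$, and suppose that $\delta\le K2^{-N}$ along a subsequence. Read $\sigma$ as the binary expansion of an integer $z\in[0,2^N)$. If $j\ge0$ is the highest bit in which $z$ and $z'$ differ, then

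$$\big|2^{N-1}(S(\sigma')-S(\sigma))-(z'-z)\big|\le K(j+1).$$

Call two levels close if $2^{N-1}|S(\sigma')-S(\sigma)|\le3+2K$. This forces $|z'-z|\le R_j:=3+K(j+3)$. It also forces $z$ to lie within $R_j$ of a multiple of $2^j$. The mean number of levels close to a given one is therefore at most $\sum_j(2R_j+1)^22^{-j}$, which is a constant. For a suitable fixed $\ell$, at most one per cent of all levels have more than $\ell$ close neighbours.

Asymptotically, a quarter of the configurations with $S>0$ end in two negative spins. Flipping one or both of these spins produces close levels at distances $2a_N$, $2a_{N-1}$ and $2a_N+2a_{N-1}$. So for at least a fifth of all ranks $r$, one entry of $\rho_{r,\ell}$ is the sum of two others. This is a closed condition of probability zero under (3). Hence typical levels are not Poissonian. ∎

## 5. Configurations of typical levels

By Proposition 1, adjacent configurations look like independent samples from $V_s$. Their overlap is Gaussian if this set fills enough of the cube.

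**Theorem 3.** *Typical configurations are uncorrelated for every choice of $b$ if and only if $\log(1/\delta)=o(\sqrt N)$.*

The bound (14) below is the familiar level-$d$ inequality [18, chapter 9]. We include its short proof.

**Lemma 5.** *Let $\sigma,\sigma'$ be independent and uniform on a set of at least $e^{-D}2^N$ configurations, where $D\ge0$. Put $Q=\sigma\cdot\sigma'/\sqrt N$. Then*

$$W_d:=\sum_{|I|=d}\Big(\mathbb E\prod_{i\in I}\sigma_i\Big)^2\le e^2(D+1)^d. \tag{14}$$

*If $D=o(\sqrt N)$, then $Q$ converges to a standard normal variable, uniformly in the set. If $D=O(\sqrt N)$, then $\mathbb EQ^4$ is bounded.*

*Proof.* Let $P$ be the homogeneous multilinear polynomial whose coefficients are the expectations in (14). Bonami's inequality [18] states that $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$, with norms taken on the uniform cube. By Hölder's inequality,

$$W_d=\mathbb EP(\sigma)\le e^{D/p}(p-1)^{d/2}W_d^{1/2}.$$

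Take $p=D+2$ to get (14). With $\vartheta=t/\sqrt N$ we have

$$\mathbb Ee^{itQ}=\sum_d(\cos\vartheta)^{N-d}(i\sin\vartheta)^dW_d .$$

The term $d=0$ tends to $e^{-t^2/2}$. If $D=o(\sqrt N)$, the sum of the other terms tends to zero by (14). Expanding the powers of $Q$ gives

$$\mathbb EQ^2=1+\frac{2W_2}N,\qquad\mathbb EQ^4\le3+\frac{12W_2}N+\frac{24W_4}{N^2}, \tag{15}$$

which proves the last claim. ∎

*Proof of Theorem 3.* Let $\log(1/\delta)=o(\sqrt N)$. We use the setting of the proof of Theorem 2 with $H=S$, so that $\Gamma\le2N/\delta$. By (13) and (H3), $|V_s|\ge2^N\delta/N^2$ with high probability for each fixed $s$. Lemma 5 applies to the corresponding configurations with $D=o(\sqrt N)$.

Let $g$ be bounded and continuous with standard Gaussian mean zero. Let $g_r$ be its value at the signed scaled overlap of the levels $r$ and $r+1$ of $S$. Overlaps are functions of the labels, since $\sigma\cdot\sigma'=N-2\|v-v'\|_1$. For a uniformly random rank $r$, Proposition 1 and Lemma 5 give

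$$\mathbb E\,g_{r+i}\,g_{r+j}\to0\qquad(1\le i\le j-2).$$

The average of $g_{r+1},\dots,g_{r+K}$ thus has second moment $O(1/K)+o(1)$. As before, the empirical distribution of the signed overlaps converges to the standard normal law, both over the whole spectrum and over its upper half. This proves sufficiency.

Conversely, suppose that $\log_2(1/\delta)\ge2c\sqrt N$ along a subsequence. Put $m=\lfloor c\sqrt N\rfloor$. Let $b_i=2^{-i}$ for $i\le m$ and $b_i=0$ for $i>m$. Since $N\delta<2^{-m}$ for large $N$, the spectrum of $S$ falls into $2^m$ non-overlapping groups, one for each value of the first $m$ spins. No group straddles the origin.

Each group is a translate of the spectrum of $\delta\sum_{i>m}\xi_i\sigma_i$. Up to scaling this is the model with $b=0$ and $\delta=1$, to which the first part applies. The common first $m$ spins add $m$ to every overlap within a group. So the empirical distribution of $Q_r$ tends to the law of $|c+\mathcal N|$ with $\mathcal N$ standard normal, and this is not half-normal. ∎

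## 6. Ground states

At a prescribed energy the adversary is much stronger, because there need not be any level near it. An odd number of nearly equal weights cannot be balanced unless the noise makes up for one whole weight. This obstruction turns out to be the worst one.

**Theorem 4.** *If $\liminf N\delta>4$, then for every $b$ the lowest levels are Poissonian, and $E_1\le e^{-cN}$ with high probability. If $\limsup N\delta<4$, there is a choice of $b$ for which $E_1\ge c/\sqrt N$ with high probability and the lowest levels are not Poissonian.*

**Theorem 5.** *The lowest configurations are uncorrelated for every choice of $b$ if and only if $N^{3/4}\delta\to\infty$.*

We use section 3 with $V=\{1\}\times\{\pm1\}^{N-1}$ and $X_\sigma=\sigma\cdot y$, where $y_i=b_i/\delta+\xi_i$. Condition (H2) is empty. The other two conditions follow from the next lemma.

**Lemma 6.** *Let $\liminf N\delta>4$. There are constants $\beta,c,C$ such that for every fixed $s\in(0,1]$, with high probability,*

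$$Z\ge e^{cN}\qquad\text{and}\qquad\lambda_s\ge c.$$

*If $N\delta\to\infty$, then also $|V_s|\ge sN^{-2}2^Ne^{-C/(N\delta^2)}$ with high probability.*

*Proof.* We count configurations in the full cube, which doubles all counts. Choose $\eta\in(0,1/4)$ with $1/\delta+1\le(1-3\eta)N/4$ for large $N$, and put $\kappa=\eta/3$.

*Classes.* Sort the $b_i$ and cut the indices into consecutive blocks of a large even size $B$. Discard the incomplete block and all blocks on which $b_i/\delta$ varies by more than $B^2$. Since $1/\delta\le N$, at most $N/B+B$ indices are discarded.

A *class* $\mathcal K$ is the set of configurations with given spins at the discarded indices and given magnetisation in each remaining block. There are at most $2^{N/B+B}(B+1)^{N/B}$ classes, which is less than $e^{\kappa N}$ if $B$ is large. Put

$$\Phi_{\mathcal K}(\theta)=\log\sum_{\sigma\in\mathcal K}e^{\theta X_\sigma}.$$

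Let $P_\theta$ be the probability on $\mathcal K$ proportional to $e^{\theta X_\sigma}$. Under $P_\theta$ the blocks are independent, and each block's contribution to $X$ varies by at most $2B(B^2+1)$.

*Choice of $\beta$.* Let $\zeta=\kappa/(4B^2)$. A block contains two values $y_i$ within $\zeta$ of each other with probability at most $\kappa/4$. With high probability such blocks cover at most $\kappa N/2$ indices. In any other block, the most likely arrangement outweighs each of the others by a factor $e^{2\zeta|\theta|}$. Hence there is a constant $\beta>1$ such that $P_\theta$ has entropy less than $\kappa N$ for all classes and all $|\theta|\ge\beta-1$.

Let $\Phi^*_{\mathcal K}$ be the minimum of $\Phi_{\mathcal K}$ on $[-\beta,\beta]$, attained at $\theta^*$. Call the class *rich* if $\Phi^*_{\mathcal K}\ge\kappa N$. Since $\sum_{\mathcal K}e^{-\beta|X_\sigma|}\le e^{\Phi^*_{\mathcal K}}$, the other classes together contribute at most $e^{2\kappa N}$ to $Z$.

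The entropy of $P_{\theta^*}$ is $\Phi^*_{\mathcal K}-\theta^*\Phi'_{\mathcal K}(\theta^*)\ge\Phi^*_{\mathcal K}$. For a rich class we therefore have $|\theta^*|<\beta-1$, and $X$ has mean zero under $P_{\theta^*}$.

*A local limit estimate.* Let $|\mathcal K|\ge e^{\kappa N}$, which holds for rich classes, and let $|\theta|\le\beta$. At least $\kappa N/B$ blocks contain spins of both signs. In such a block every arrangement has probability at least $c$. Let $d_j$ be the difference of the first two values $y_i$ in block $j$. Exchanging opposite spins at these two places changes $X$ by $\pm2d_j$. So the characteristic function of the block has modulus at most $\exp(-c\sin^2td_j)$.

The $d_j$ are independent, are bounded by $B^2+1$, and have densities at most one. With high probability, every interval $J$ contains at most $(|J|+o(1))N$ of them. Fix $T$. For $|t|\le T$, the set

$$\{d:\ |d|\le B^2+1,\ |\sin td|<\zeta'\min(|t|,1)\}$$

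consists of boundedly many intervals of total length at most $C_B\zeta'$. For small $\zeta'$ it contains at most $\kappa N/(2B)$ of the $d_j$. Thus, with high probability and for all these classes and tilts, the characteristic function $\varphi$ of $X$ satisfies

$$|\varphi(t)|\le e^{-cN\min(t^2,1)}\qquad(|t|\le T), \tag{16}$$

with $c$ independent of $T$. In particular the variance $\Phi''_{\mathcal K}(\theta)$ lies between $2cN$ and $CN$.

Now take a rich class and $\theta=\theta^*$. Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and (16) give $\sup_z|P_{\theta^*}f(X-z)|\le C_f/\sqrt N$. Together with the central limit theorem for bounded summands, they also give

$$\sqrt{2\pi\Phi''_{\mathcal K}(\theta^*)}\;P_{\theta^*}f(X)\to\int f,$$

uniformly in the class. Indicators of intervals have majorants and minorants of this kind with arbitrarily small $L^1$ error [19]. Hence every unit interval has probability at most $C/\sqrt N$, and $[-s,s]$ has probability at least $cs/\sqrt N$ for large $N$. Undoing the tilt, and using $|\theta^*|<\beta-1$, we find

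$$\#\{\sigma\in\mathcal K:|X_\sigma|\le s\}\ge\frac{cs\,e^{\Phi^*_{\mathcal K}}}{\sqrt N},\qquad\sum_{\sigma\in\mathcal K}e^{-\beta|X_\sigma|}\le\frac{Ce^{\Phi^*_{\mathcal K}}}{\sqrt N}. \tag{17}$$

*A class with $\Phi^*_{\mathcal K}\ge3\kappa N$.* Give every block magnetisation zero. Choose the discarded spins greedily, so that their contribution $u$ to $X$ satisfies $0\le u\le\max y_i\le(1-3\eta)N/4$. On this class $X$ has mean $u$, and $\log|\mathcal K|\ge N/2$ if $B$ is large.

Let $\sigma^*\in\mathcal K$ be negative at the $B/2$ largest $\xi_i$ of each block. As functions of the sample, the block contributions to $X_{\sigma^*}$ are independent and bounded. Each has mean $-B^2/(4B+4)$, because the $b_i$ cancel by symmetry and the uniform order statistics have means $j/(B+1)$. So for large $B$ we have, with high probability, $X_{\sigma^*}=u-u'$ with $u'\ge(1-\eta)N/4$.

By Jensen's inequality, and by keeping a single term, we have the two bounds

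$$\Phi_{\mathcal K}(\theta)\ge\log|\mathcal K|+\theta u,\qquad\Phi_{\mathcal K}(\theta)\ge\theta(u-u').$$

Combine them with weights $1-u/u'\ge2\eta$ and $u/u'$. The terms in $\theta$ cancel, which gives $\Phi^*_{\mathcal K}\ge\eta N=3\kappa N$.

By (17), $Z\ge ce^{3\kappa N}/\sqrt N$. The classes that are not rich are therefore negligible in $Z$. Summing (17) over the rich classes gives $\lambda_s\ge c$.

*The last claim.* The mean of $X$ over the class of $\sigma$ is $\sigma\cdot\bar y$, where $\bar y$ is obtained by averaging $y$ in each block. Note that $0\le\bar y_i\le2/\delta$. If the spins of $\sigma$ are flipped one after another, then one of the $N+1$ configurations on the way to $-\sigma$ has $|\sigma\cdot\bar y|\le2/\delta$. So at least a fraction $1/(N+1)$ of the cube lies in classes whose mean is at most $2/\delta$ in modulus.

Classes of size less than $e^{N/2}$ cover an exponentially small fraction of the cube, and we omit them. For the remaining ones, the lower bound on the variance gives

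$$\Phi_{\mathcal K}(\theta)\ge\log|\mathcal K|-2|\theta|/\delta+cN\theta^2\ge\log|\mathcal K|-C/(N\delta^2)\qquad(|\theta|\le\beta).$$

If $N\delta\to\infty$, these classes are rich. Summing (17) over them completes the proof. ∎

*Proof of Theorem 4.* The first part follows from Lemma 6 and Proposition 1, applied to the $|X_\sigma|$. The bound on $E_1$ uses the tightness of $ZY_1$.

For the second part let $n$ be the largest odd number with $n\le N$. Take $b_i=1$ for $i\le n$, and $b_N=0$ if $N$ is even. Writing $a_i=1+\delta/2+\delta(\xi_i-\frac12)$ for $i\le n$, we see that every configuration has

$$|S(\sigma)|\ge1-\delta-\delta\sum_{i\le n}|\xi_i-\tfrac12| .$$

Since $\mathbb E|\xi_i-\frac12|=\frac14$, the right hand side is at least $c$ with high probability.

The ground state has $|S|\le2$, so it has two opposite spins among the first $n$. Exchanging them changes $S$ by at most $2\delta$. Hence $E_1/E_2\to1$ in probability, whereas (3) predicts a uniform distribution. ∎

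*Proof of Theorem 5.* If $N^{3/4}\delta\to\infty$, then by Lemma 6 the set $V_s$ satisfies the hypothesis of Lemma 5 with $D=o(\sqrt N)$. Proposition 1 gives the claim.

Conversely, let $\delta\le KN^{-3/4}$ along a subsequence. Take $b_1=\delta N^{3/4}/K$ and $b_i=0$ for $i>1$. The large weight places the other spins at an energy of order $N^{1/4}$, the critical scale found in [6]. After rescaling all weights we may assume that $b_1=1$ and $\delta=KN^{-3/4}$. Lemma 6 applies and gives $D=O(\sqrt N)$, with a constant independent of $s$.

On $V_s$ we have $|\sigma\cdot\xi|\ge1/\delta-1$. By Cauchy–Schwarz,

$$(1/\delta-1)^2\le\nu_s\big((\sigma\cdot\xi)^2\big)\le N+N\sqrt{2W_2}.$$

By (15), the second moment of $Q$ under $\nu_s^{\otimes2}$ is at least $1+K^{-4}-o(1)$. Its fourth moment is bounded by Lemma 5. For a large constant $R$, Proposition 1 therefore yields $\liminf\mathbb E\min(Q_1^2,R)>1$. For the half-normal law this expectation is at most one. ∎

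## 7. Conclusions and outlook

Poissonian gaps need very little disorder. At typical levels they appear as soon as the noise is much larger than the mean level spacing, whatever the unperturbed energy is. Independence of the configurations needs more, since prescribing of order $\sqrt N$ leading bits can already spoil it. At the ground state the tolerances are only about $\log_2N-2$ bits for the energies and $\frac34\log_2N$ bits for the configurations.

It follows that Poissonian gaps at typical levels do not by themselves make an instance hard. For $b_i=2^{-i}$ and $\delta=N2^{-N}$ they hold by Theorem 1. Yet the level closest to any given energy can be found among $O(N^2)$ candidates, which are read off from its binary expansion.

Some questions remain open. We have not treated the critical case $N\delta\to4$. Theorem 1 is sharp in terms of $\Delta$, but in terms of $N$ alone it only places the worst-case threshold between $2^{-N}$ and $\sqrt N\,2^{-N}$. Finally, the multiprocessor scheduling problem discussed in [4] has a vector-valued imbalance, and it would require a version of Proposition 1 in several dimensions.
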